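# The Euler characteristic and contractibility of dense high-dimensional random simplicial complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Vietoris–Rips complex, for the uniform norm and at scale $\delta\le\frac14$, of a Poisson process of intensity $t$ in $[-\frac12,\frac12]^d$ as $d\to\infty$. If $t\delta^d$ exceeds a large constant times $d$, the expected reduced Euler characteristic is asymptotic, up to sign, to the expected $(d-1)$-st Betti number. If $t\delta^d/d\to\infty$, this Betti number obeys a law of large numbers when its mean diverges and a Poisson limit theorem when its mean is bounded. We deduce Gumbel laws for contractibility and for covering a cube by random cubes in growing dimension.

## 1 Introduction

The face numbers of a random geometric complex are sums of local terms, and their means can often be computed. Its homotopy type is much harder to determine. The two are linked by the Euler–Poincaré formula. Background can be found in the survey [BK18].

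Let $\eta_d$ be a Poisson process of intensity $t=t_d$ in $W=[-\frac12,\frac12]^d$, and let $\delta=\delta_d\in(0,\frac14]$. We allow, but do not require, $\delta\to0$. The simplices of the Vietoris–Rips complex $\mathrm{VR}=\mathrm{VR}^\infty(\eta_d,\delta)$ are the subsets of $\eta_d$ of diameter at most $\delta$ in the uniform norm. We write $F_k$ for the number of $k$-simplices and $\beta_k$, $k\ge-1$, for the reduced Betti numbers over an arbitrary field. Put
$$\lambda:=t\delta^d,\qquad \ell:=\delta^{-1}-1\ge3,\qquad Q:=[-\ell/2,\ell/2]^d .$$
After dilation by $1/\delta$ the process has intensity $\lambda$, and $\mathrm{VR}$ is homotopy equivalent to the part of $Q$ covered by the axis-parallel unit cubes centred at its points.

Grygierek [Gry19] proved Poisson and Gaussian limit theorems for a fixed entry $F_k$ of the $\mathbf f$-vector as $d\to\infty$. They rest on the fact that, for the uniform norm, the mean of every $F_k$ can be computed in every dimension. This suggests a question about all entries together: *does the expected $\mathbf f$-vector tell when the high-dimensional complex becomes contractible?* We show that it does in the regime $\lambda/d\to\infty$, through the single number
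$$\Theta:=(-1)^{d-1}\Big(-1+\sum_{k\ge0}(-1)^k\,\mathbb EF_k\Big).$$

### 1.1 Main results

We first evaluate $\Theta$. For $\lambda>ed$ let $\sigma\in(0,1)$ solve $\sigma e^{-\sigma}=d/\lambda$, and set
$$\mu:=d/\sigma=\lambda e^{-\sigma},\qquad \Theta_0:=(\ell\mu/e)^d e^{-\mu}.$$

**Lemma 1.1.** *We have*
$$\Theta=(-1)^d\sum_{n\ge0}\frac{(-\lambda)^n}{n!}(1+n\ell)^d .$$
*If $d\to\infty$ and $\lambda/d\to\infty$, then $\Theta\sim\Theta_0$, uniformly in $\delta$.*

On the torus the corresponding sum was expressed by a Bell polynomial in [DFRV14], and the asymptotics of these polynomials are known [Elb01]. Our first theorem identifies what $\Theta$ counts.

**Theorem 1.2 (Betti numbers).** *There is an absolute constant $C_0$ such that for $d\ge C_0$, $\lambda\ge C_0d$ and $\delta\le\frac14$,*
$$|\mathbb E\beta_{d-1}-\Theta|\le\sum_{k\ne d-1}\mathbb E\beta_k\le\frac{\Theta}{d}.$$

The condition on $\lambda$ is optimal up to the constant, see Remark 4.1. For the limit theorems we assume
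$$d\to\infty,\qquad \lambda/d\to\infty,\qquad \delta\le\tfrac14, \tag{1.1}$$
and distinguish whether $\Theta$ diverges or stays bounded.

**Theorem 1.3 (Law of large numbers).** *Assume (1.1) and $\Theta\to\infty$. Then $\beta_{d-1}/\Theta\to1$ in probability.*

**Theorem 1.4 (Poisson approximation).** *Assume (1.1) and that $\Theta$ is bounded. Let $\mathcal P(\Theta)$ be Poisson distributed with mean $\Theta$. Then*
$$d_{TV}(\beta_{d-1},\mathcal P(\Theta))\to0 .$$
*With probability tending to one, $\mathrm{VR}$ is homotopy equivalent to a wedge of $(d-1)$-spheres, one for each uncovered component of $Q$.*

**Corollary 1.5 (Contractibility and covering).** *Under (1.1), the events "$\mathrm{VR}$ is contractible" and "$Q$ is covered" both have probability $e^{-\Theta}+o(1)$. In particular, let $\mu^*>d$ solve $\mu^*=d\log(\ell\mu^*/e)$ and put*
$$\lambda^*:=\mu^*e^{d/\mu^*}=d\log(\ell d)+d\log\log(\ell d)+o(d).$$
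*If $\lambda=\lambda^*+x$ with $x\in\mathbb R$ fixed, both probabilities tend to $\exp(-e^{-x})$.*

For fixed $d$ and $\ell,\lambda\to\infty$, Janson [Jan86] showed that $Q$ is covered with probability $\exp(-(\ell\lambda)^de^{-\lambda})+o(1)$. The vanishing of homology in fixed dimension is studied in [Kah11, BW17, Bob22], and [BW17] discusses how the Euler characteristic reflects the last holes. For $d\to\infty$, Betti numbers of the uniform-norm model on a torus are treated in [BHRW23] when the mean degree tends to zero. Bukh, Gao, Liu, Pikhurko and Sun [BGLPS25] showed that the threshold for covering a torus of exponential volume by random unit cubes is $(1+o(1))d\log d$. For the cube $Q$, Corollary 1.5 gives the threshold up to a bounded window, together with the limit law.

**Remark 1.6.** Janson's formula does not in general survive when $d\to\infty$. If $\lambda_J>d$ solves $(\ell\lambda_J)^de^{-\lambda_J}=1$, then
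$$\lambda_J-\lambda^*\sim\frac{d}{2\log(d/\delta)} .$$
The fixed-dimensional centring is therefore correct if and only if $\log(1/\delta)/d\to\infty$.

The quantity $(\ell\lambda)^de^{-\lambda}$ is the mean number of lower corners of the uncovered set formed by $d$ distinct cubes. Under (1.1) it exceeds $\Theta_0$ by the factor $\exp((1+o(1))d^2/2\lambda)$, so counting corners is too crude. Instead we count certain boxes that enclose holes. They are modelled on the covers of random satisfiability problems [MMW07]. Alternating sums have also been used to study the solution sets of such problems [KSS08, Ken25].

Section 2 collects tools, and Section 3 gives a deterministic decomposition of the uncovered set. Section 4 contains the proofs: Lemma 1.1 in Subsection 4.1, Theorem 1.2 in Subsection 4.2, a coupling in Subsection 4.3, and the limit theorems in Subsection 4.4.

## 2 Preliminaries

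From now on $d$ and $\lambda/d$ exceed a sufficiently large absolute constant. Thus $\sigma$ is small and $d/\lambda\le\sigma\le2d/\lambda$. The letter $C$ denotes absolute constants that may change from line to line. The symbols $\sim$ and $o(\cdot)$ refer to (1.1).

### 2.1 Poisson processes and Stein's method

We dilate $\eta_d$ by $1/\delta$ and extend it to a Poisson process $\eta$ of intensity $\lambda$ on $\mathbb R^d$. Mecke's formula [LP18, Theorem 4.4] states that for measurable $\varphi\ge0$,
$$\mathbb E\sum_{x\in\eta^m_{\ne}}\varphi(x,\eta)=\lambda^m\int\mathbb E\varphi(x,\eta\cup\{x_1,\dots,x_m\})\,dx .$$
By [BHJ92, Lemma 1.1.1], for $\theta>0$ and $A\subseteq\mathbb N_0$ there is a function $g:\mathbb N_0\to[-1,1]$ with
$$\theta g(n+1)-ng(n)=\mathbf 1_A(n)-\mathbb P(\mathcal P(\theta)\in A). \tag{2.1}$$

### 2.2 The covered and the vacant set

A *cube* will always be one of the sets $K_x=x+[-\frac12,\frac12]^d$, where $x$ belongs to the configuration under consideration. Its $i$-th projection is $K_x^i$. All boxes are axis-parallel. The *vacant set* $V$ is the complement of the union of the cubes, and $X:=Q\setminus V$.

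The cube $K_x$ meets $Q$ exactly when $x\in\delta^{-1}W$, and finitely many closed boxes have a common point if they meet pairwise. Hence $\mathrm{VR}$ is the nerve of the convex sets $K_x\cap Q$, and the nerve theorem [Bjö95] gives $\mathrm{VR}\simeq X$.

### 2.3 Cohomology with compact supports

A *brick* is a product of $d$ bounded intervals of any type. For a locally closed finite union $A$ of bricks, let $h^j(A):=\dim H_c^j(A)$ and $h(A):=\sum_jh^j(A)$. We use the following standard facts [Ive86].

- If $A'\subseteq A$ is closed, then $H_c^{j-1}(A')\to H_c^j(A\setminus A')\to H_c^j(A)\to H_c^j(A')$ is exact. If $A'$ is also open, then $h^j(A)=h^j(A')+h^j(A\setminus A')$.
- A brick with a half-open factor has $h=0$. Any other non-empty brick has $h=1$, in the degree given by the number of its open factors.
- We have $h^j(A)=0$ for $j>d$. If $A$ is open in $\mathbb R^d$, then $h^d(A)$ is its number of components.

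The exact sequence for $X\subseteq Q$ gives
$$\beta_k=h^{k+1}(V\cap Q),\qquad k\ge-1. \tag{2.2}$$
For a set $T$ of cubes let $K_T$ be their intersection, with $K_\emptyset=\mathbb R^d$. For a brick $R$ and a finite set $\mathcal K$ of cubes,
$$h^j\Big(R\setminus\bigcup\mathcal K\Big)\le\sum_{T\subseteq\mathcal K}h^{j-|T|}(R\cap K_T). \tag{2.3}$$
This follows by induction on $|\mathcal K|$ from $h^j(A\setminus K)\le h^j(A)+h^{j-1}(A\cap K)$.

## 3 Cage decomposition for the vacant set

In this section the configuration is locally finite and *generic*: for each $i$, the endpoints of the intervals $K^i$ and the numbers $\pm\ell/2$ are all distinct. This holds almost surely for the random configurations used later.

For an open box $B=\prod_i(a_i,b_i)$ with sides $s_i=b_i-a_i<1$, put
$$u_i:=\frac{s_i}{1-s_i},\qquad S:=\sum_iu_i .$$
A cube $K$ *spans* coordinate $i$ of $B$ if $K^i\supseteq[a_i,b_i]$. A cube meeting $B$ *cuts* the coordinates that it does not span. In such a coordinate, $K^i$ contains exactly one of $a_i,b_i$.

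**Definition 3.1.** The box $B$ is a *cage* if $S\le12\sigma$ and the following hold.

1. For every $i$ there are two cubes, called *walls*, that have $i$-th projections $[a_i-1,a_i]$ and $[b_i,b_i+1]$ and span all other coordinates.
2. Every cube meeting $B$ cuts at least two coordinates.

Join each cube meeting $B$ to the coordinates it cuts. The cage is *simple* if this bipartite graph is a forest. A vacant point lying in no cage is *loose*, and $L$ denotes the set of loose points.

The boundary of a cage $B$ is covered. Hence $V\cap B$ and $L$ are unions of components of $V$.

**Lemma 3.2.** *Let $D$ be a closed box whose side lengths sum to at most $11\sigma$, and suppose that each facet of $D$ is contained in a single cube. Then $D$ contains no loose point.*

*Proof.* Let $y\in D$ be vacant, so that $y$ is an interior point. Suppose a cube $K$ meets the interior of $D$ and cuts at most one coordinate. Since $y\notin K$, it cuts exactly one. Replace $D$ by the closure of $D\setminus K$. This is a box that contains $y$ and satisfies the hypotheses, and its interior misses $K$.

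After finitely many replacements, condition 2 holds. A cube containing a facet then spans $d-1$ coordinates, so it misses the interior and is a wall. Finally, $S\le11\sigma/(1-11\sigma)\le12\sigma$. ∎

**Lemma 3.3.** *If $B$ is a simple cage, then $\partial B\hookrightarrow\overline B\setminus V$ is a homotopy equivalence, and $V\cap B$ is a single component of $V$.*

*Proof.* For a set $\mathcal K$ of cubes meeting $B$, put $A_{\mathcal K}:=\partial B\cup(\overline B\cap\bigcup\mathcal K)$. If $\mathcal K\neq\emptyset$, the forest spanned by $\mathcal K$ has a leaf, and by condition 2 this leaf is a coordinate $i$. Let $K\in\mathcal K$ be the only cube cutting it, say with $b_i\in K^i$, and put $A':=A_{\mathcal K\setminus\{K\}}$.

All other cubes of $\mathcal K$ span $i$, and $K$ misses the facet $\{y_i=a_i\}$. Raising the $i$-th coordinate to $b_i$ is therefore a deformation retraction of $K\cap A'$ onto the non-empty convex set $K\cap\overline B\cap\{y_i=b_i\}$. So $A_{\mathcal K}$ arises from $A'$ by gluing a box along a contractible subpolyhedron, and $A'\hookrightarrow A_{\mathcal K}$ is a homotopy equivalence. Induction gives the first claim. It implies $h^d(V\cap B)=1$, which is the second. ∎

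Call $p\in Q$ a *corner* if, for every $i$, either $p_i=\ell/2$ or $p_i=\max K^i$ for some cube $K\ni p$. The next bound is of the type provided by the Scarf complex [BPS98].

**Lemma 3.4.** *If $U$ is a union of components of $V$, then $h(U\cap Q)$ is at most the number of corners in $\overline U$.*

*Proof.* For each $i$, the endpoints of the intervals $K^i$ divide $[-\ell/2,\ell/2]$ into intervals $[p_i,p_i')$ and the singleton $\{\ell/2\}$. Their products $G$ partition $Q$. Order these by decreasing coordinate sum of their lower vertex $p$. All initial unions are closed, so
$$h(U\cap Q)\le\sum_Gh(U\cap G).$$

Suppose $y\in U\cap G$. The points $p+\tau(y-p)$, $0<\tau\le1$, lie in the same cubes as $y$, so $p\in\overline U$. No cube contains $G$. Hence each cube meeting $G$ contains $p$ and reduces some half-open factor to $\{p_i\}$. By genericity, no two cubes reduce the same factor.

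Apply (2.3) to $G$ and the set $\mathcal K$ of cubes meeting it. Only $T=\mathcal K$ can contribute, and only if $p$ is a corner. Thus $h(U\cap G)\le h(V\cap G)\le\mathbf 1\{p\text{ is a corner}\}$. ∎

Let $N$ be the number of cages contained in $Q$, and let $M$ be the number of corners in $\overline L$. For $m\ge1$ let $Y_{m,v}$ count the pairs $(B,T)$, with $B$ a cage and $T$ a set of $m$ cubes, for which $B\cap Q\cap K_T$ is non-empty and has $v$ closed and $d-v$ open factors.

**Corollary 3.5.** *We have*
$$\sum_{k\ne d-1}\beta_k\le M+\sum_{1\le m<v\le d}Y_{m,v},\qquad \beta_{d-1}\le N+M+\sum_{m=1}^dY_{m,m}.$$

*Proof.* Additivity over components gives
$$h^j(V\cap Q)\le h^j(L\cap Q)+\sum_{B\text{ cage}}h^j(V\cap B\cap Q).$$
Apply Lemma 3.4 to $L$ and (2.3) to each $B\cap Q$. The term $T=\emptyset$ contributes only if $B\subseteq Q$, and then in degree $d$. A pair counted by $Y_{m,v}$ contributes in degree $d-v+m$. Now use (2.2). ∎

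## 4 Proofs of the main results

### 4.1 Proof of Lemma 1.1: The Euler characteristic

In an interval of length $\ell+1$, the $n$-tuples of diameter at most one have volume $n\int_0^{\ell+1}\min(1,x)^{n-1}dx=1+n\ell$. Mecke's formula gives $\mathbb EF_{n-1}=\lambda^n(1+n\ell)^d/n!$, which proves the identity.

Consequently $\Theta/\ell^d$ is the $d$-th derivative of $\exp(-z/\ell-\lambda e^{-z})$ at $z=0$. Cauchy's formula on the circle $|z|=\sigma$ yields
$$\Theta=\frac{\ell^d\,d!\,e^{-\mu}}{2\pi\sigma^d}\int_{-\pi}^{\pi}e^{-\sigma e^{i\phi}/\ell+d\psi(\phi)}\,d\phi,\qquad \psi(\phi):=\frac{1-e^{-\sigma w}}{\sigma}-i\phi,$$
where $w=e^{i\phi}-1$. We have $\psi=w-i\phi+O(\sigma|w|^2)$ and $\operatorname{Re}w=-|w|^2/2$. Hence $\operatorname{Re}\psi\le-\phi^2/\pi^2$, and $d\psi(x/\sqrt d)\to-x^2/2$ for fixed $x$. By dominated convergence the integral is asymptotic to $\sqrt{2\pi/d}$. Stirling's formula gives $\Theta\sim\Theta_0$. ∎

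From $\lambda=\mu e^\sigma$ and $d=\mu\sigma$ we also obtain
$$(\ell\lambda)^de^{-\lambda}=\Theta_0\exp\big(d\sigma-\mu(e^\sigma-1-\sigma)\big)\le\Theta_0e^{d\sigma}. \tag{4.1}$$

**Remark 4.1.** As a function of $\lambda>0$,
$$\Theta=(-1)^d(1+\ell\lambda\partial_\lambda)^de^{-\lambda},\qquad (1+\ell\lambda\partial_\lambda)f=\ell\lambda^{1-1/\ell}(\lambda^{1/\ell}f)'.$$
By Rolle's theorem and induction, the polynomial $e^\lambda\Theta$ has $d$ positive zeros. Its two leading coefficients show that they sum to $\binom d2+d/\ell$. So $\Theta=0$ for some $\lambda\ge(d-1)/2$. But $\mathbb E\beta_{d-1}>0$ for all $\lambda>0$, because small perturbations of $\{\pm\frac23\delta e_i:i\le d\}$ generate the boundary of a cross-polytope. The conclusion of Theorem 1.2 therefore fails at this $\lambda$.

### 4.2 Proof of Theorem 1.2: Counting cages and corners

Given $B$, let $A_B$ be the set of those $x$ for which $K_x$ meets $B$ and cuts at most one coordinate. Let $\eta^B$ consist of $\eta\setminus A_B$ and $2d$ walls for $B$, chosen uniformly and independently of each other and of $\eta$. Put
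$$\Pi:=\prod_i(1-s_i)=\prod_i(1+u_i)^{-1},\qquad \rho(u):=(\lambda\Pi)^{2d}e^{-\lambda\Pi(1+2S)}\,\mathbf 1\{S\le12\sigma\}.$$

**Lemma 4.2.** *For measurable $\varphi\ge0$,*
$$\mathbb E\sum_{B\text{ cage}}\varphi(B,\eta)=\int_{\mathbb R^d}\int_{(0,\infty)^d}\rho(u)\,\mathbb E\varphi(B,\eta^B)\,du\,da. \tag{4.2}$$
*Moreover, there is a quantity $Z\sim\Theta_0$ such that for all $I\subseteq\{1,\dots,d\}$,*
$$\ell^d\int\rho(u)\prod_{i\in I}u_i^2\,du\le Z\,(C\sigma^2/d^2)^{|I|}. \tag{4.3}$$

*Proof.* A cage determines its $2d$ distinct walls and is determined by them. The $i$-th coordinate of a wall in direction $i$ fixes $a_i$ or $b_i$, and its other coordinates range over a set of volume $\Pi/(1-s_i)$. Condition 2 says that $A_B$ contains no point, and $A_B$ has volume $\Pi(1+2S)$. Since $du_i=ds_i/(1-s_i)^2$, Mecke's formula gives (4.2).

The function $x\mapsto x^{2d}e^{-x(1+2S)}$ decreases for $x\ge2d$, and $\lambda\Pi\ge\lambda e^{-S}\ge2d$ when $S\le12\sigma$. Thus
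$$\rho(u)\le\bar\rho(S):=(\lambda e^{-S})^{2d}\exp\big(-\lambda e^{-S}(1+2S)\big).$$
The average of $\prod_{i\in I}u_i^2$ over the simplex $\sum u_i=S$ is
$$(2S^2)^{|I|}\frac{(d-1)!}{(d+2|I|-1)!}\le(2S^2/d^2)^{|I|}.$$
This proves (4.3) with
$$Z:=\ell^d\int_0^{12\sigma}\bar\rho(S)\frac{S^{d-1}}{(d-1)!}\,dS=\frac{(\ell\sigma)^d\bar\rho(\sigma)}{(d-1)!}\int_0^{12}e^{f(x)-f(1)}\frac{dx}x,$$
where $f(x):=\log(x^d\bar\rho(\sigma x))$. On $(0,12]$,
$$f'(x)=d(1-2\sigma x)\big(x^{-1}-e^{\sigma(1-x)}\big)=d(1+O(\sigma))(x^{-1}-1).$$
Hence $f(x)-f(1)=-d(1+O(\sigma))(x-1-\log x)$, and the last integral is asymptotic to $\sqrt{2\pi/d}$. Since $\bar\rho(\sigma)=\mu^{2d}e^{-\mu-2d}$, Stirling's formula gives $Z\sim\Theta_0$. ∎

**Lemma 4.3.** *We have $\mathbb EN\le Z$ and*
$$\sum_{m}\mathbb EY_{m,m}\le C\sigma Z,\qquad \sum_{m<v}\mathbb EY_{m,v}\le\frac{C\sigma^3}{d}Z .$$
*The mean number of cages that meet $Q$ and are either not contained in $Q$ or not simple is at most $C\sigma Z$.*

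*Proof.* The first bound is immediate from Lemma 4.2.

For $Y_{m,v}$ we use (4.2) and then Mecke's formula for $T$, which contains no wall. Fix the set $I$ of closed factors. We integrate over $a_i$ and the $m$ centres one coordinate at a time.

If $i\notin I$, then $(a_i,b_i)\subseteq[-\ell/2,\ell/2]$ and all cubes of $T$ span $i$. This has measure at most $\ell$. If $i\in I$, then either two cubes cut $i$, or one cube cuts $i$ and $(a_i,b_i)$ contains one of $\pm\ell/2$. This has measure at most
$$\Big[(\ell+s_i)\binom m2(2s_i)^2+2s_i\cdot2ms_i\Big](1+s_i)^m\le4\ell m^2u_i^2(1+s_i)^m .$$
Note that $\prod_i(1+s_i)\le2$, $\lambda\le2d/\sigma$ and $m^{2v}/(m!\,v!)\le e^{2m}m^{v-m}$. For $m\le v\le d$, (4.3) now gives
$$\mathbb EY_{m,v}\le Z\,\frac{(2\lambda)^m}{m!}\,\frac{d^v}{v!}\Big(\frac{Cm^2\sigma^2}{d^2}\Big)^v\le Z\,(C\sigma)^m\Big(\frac{Cm\sigma^2}{d}\Big)^{v-m}.$$
Summation yields both bounds.

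For given side lengths, the positions in which $B$ meets $Q$ without being contained in it have volume $\prod(\ell+s_i)-\prod(\ell-s_i)\le C\sigma\ell^d$.

Finally, put $q:=\sum u_i^2$. In $\eta^B$, the mean number of cubes that meet $B$ and cut two given coordinates $i\ne j$ is at most $4\lambda u_iu_je^S\le5\lambda u_iu_j$. By Mecke's formula, the mean number of cycles through $n\ge2$ coordinates is at most $(5\lambda q)^n$. So $B$ fails to be simple with probability at most
$$\min\Big(1,\sum_{n\ge2}(5\lambda q)^n\Big)\le10\lambda q .$$
By (4.3), $\ell^d\int\rho(u)\lambda q\,du\le C\sigma Z$. ∎

Call an event *decreasing* if it is preserved when points are deleted.

**Lemma 4.4.** *Consider a configuration formed by a restriction $\xi$ of $\eta$ to a Borel set and $k$ fixed points. Let $J$ be a box with sides at most $s$, and let $(E_p)_{p\in J}$ be a measurable family of decreasing events for $\xi$. Then*
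$$\mathbb E\sum_{p\in J\text{ corner}}\mathbf 1_{E_p}\le\big(s(\lambda+d)+k+1\big)^d\sup_p\mathbb P(E_p).$$

*Proof.* Let $I$ be the set of coordinates of a corner that are determined by cubes of $\xi$, and let $\pi$ be the partition of $I$ according to these cubes. Every other coordinate takes one of $k+1$ fixed values. The coordinates of a centre that belong to its block determine the corresponding $p_i$. Its remaining coordinates range over unit intervals, since the cube contains $p$.

As $E_p$ is decreasing, Mecke's formula bounds the expectation by
$$\sup_p\mathbb P(E_p)\sum_I(k+1)^{d-|I|}s^{|I|}\sum_\pi\lambda^{|\pi|}.$$
Building $\pi$ one element at a time shows that $\sum_\pi\lambda^{|\pi|}\le(\lambda+d)^{|I|}$. ∎

**Lemma 4.5.** *Both $\mathbb EM$ and $\mathbb P(L\cap Q\ne\emptyset)$ are at most $e^{-2d}\Theta_0$.*

*Proof.* Let $D_0=\prod[a_i,b_i]$ be the box with centre $p$ and all sides $1/\lambda$, and suppose that it contains a loose point. Repeatedly choose a facet of the current box that is contained in no single cube, and push it outwards by $1/\lambda$. By Lemma 3.2 this can be done $10d$ times. Let $m_i^\pm$ count the pushes of the upper and lower facet in direction $i$. These numbers determine the final box $D$, whose sides sum to at most $11\sigma$.

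There is no cube of any of the following kinds:

- a cube containing $D_0$;
- a cube spanning all coordinates $j\ne i$ of $D$, with $\min K^i\in(a_i,a_i+m_i^+/\lambda]$;
- a cube spanning all coordinates $j\ne i$ of $D$, with $\max K^i\in[b_i-m_i^-/\lambda,b_i)$.

Indeed, a cube of the last two kinds would have contained the corresponding facet just before its last push. The $2d+1$ sets of centres are disjoint, because such a cube fails to span $D_0$ only in coordinate $i$, and on a specified side. Their union $A$ therefore satisfies
$$\lambda\operatorname{vol}(A)\ge\lambda-d+10d(1-11\sigma)\ge\lambda+8.6\,d .$$

There are at most $\binom{12d}{2d}\le(6e)^{2d}\le e^{5.6d}$ choices of $(m_i^\pm)$. Let $E_p$ be the decreasing event that $\eta$ misses one of the resulting sets $A$. Then $\mathbb P(E_p)\le e^{-\lambda-3d}$, and $E_p$ occurs whenever $D_0$ meets $L$. Lemma 4.4 and (4.1) give
$$\mathbb EM\le(\ell(\lambda+d)+1)^de^{-\lambda-3d}\le\Theta_0e^{3d\sigma-3d}\le e^{-2d}\Theta_0 .$$
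The second bound follows by covering $Q$ with at most $(\ell\lambda+1)^d$ translates of $D_0$. ∎

*Proof of Theorem 1.2.* The relations $\Theta\sim\Theta_0\sim Z$ hold along every sequence satisfying (1.1). For sufficiently large $C_0$ we thus have $\Theta_0,Z\le2\Theta$. Corollary 3.5 and Lemmas 4.3 and 4.5 give, after enlarging $C_0$,
$$\sum_{k\ne d-1}\mathbb E\beta_k\le e^{-2d}\Theta_0+C\sigma^3Z/d\le\Theta/d .$$
The other inequality follows from the Euler–Poincaré formula. ∎

### 4.3 Bounds for the effect of inserting a cage

From now on we assume (1.1) and write $\beta:=\beta_{d-1}$. Put $R:=M+\sum_mY_{m,m}$. Corollary 3.5 implies $|N-\beta|\le(N+R-\beta)+R$. Since $\mathbb EN\le Z\sim\Theta\sim\mathbb E\beta$ and $\mathbb ER=o(\Theta)$, we obtain
$$\mathbb E|N-\beta|=o(\Theta),\qquad \mathbb EN\sim\Theta. \tag{4.4}$$

We next show that cages do not come in clusters. For a box $B$ put $r_i(y):=\operatorname{dist}(y_i,[a_i,b_i])$ and $r(y):=\sum_ir_i(y)$.

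**Lemma 4.6.** *Let $B$ satisfy $S\le12\sigma$. With probability at least $1-C\sigma$, the configuration $\eta^B$ has no vacant point $y\notin B$ with $r(y)\le1/\sigma$.*

*Proof.* As $\partial B$ is covered, we may assume $r(y)>0$. The *type* of $y$ consists of the numbers $m_i=\lceil\lambda r_i(y)\rceil$ and, for $i\in I:=\{i:m_i>0\}$, the side of $[a_i,b_i]$ on which $y_i$ lies. Put $n:=|I|$ and $m:=\sum m_i\le2\lambda/\sigma$.

Fix a type. By symmetry assume $y_i>b_i$ for all $i\in I$. The points of this type lie in the box $D$ with factors
$$D_i=[a_i,b_i]\quad(i\notin I),\qquad D_i=b_i+\Big[\frac{m_i-1}\lambda,\frac{m_i}\lambda\Big]\quad(i\in I).$$
If one of them is vacant, no cube contains $D$.

The centres $x$ with $K_x\supseteq D$ form a box of volume at least $1-13\sigma\ge\frac12$. The proportion of them for which $K_x$ meets $B$ is at most
$$\prod_{i\in I}\frac{(1-m_i/\lambda)_+}{1-1/\lambda}\le e^{-(m-n)/\lambda}.$$
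The others lie outside $A_B$. So the probability that no cube of $\eta\setminus A_B$ contains $D$ is at most $\exp(-\frac14\min(m-n,\lambda))$.

First let $m\le\lambda$. For $i\in I$, the upper wall in direction $i$ contains $D$ unless its $j$-th projection fails to contain $D_j$ for some $j\in I\setminus\{i\}$. This has probability at most $\sum_jm_j/(\lambda(1-s_j))\le2m/\lambda$, independently for the $n$ walls. The types with $m\le\lambda$ therefore contribute at most
$$\sum_{n\ge1}\sum_{m\ge n}2^n\binom dn\binom{m-1}{n-1}\Big(\frac{2m}\lambda\Big)^ne^{-(m-n)/4}\le\sum_{n\ge1}\Big(\frac{Cd}\lambda\Big)^n\frac{(2n-1)!}{n!\,(n-1)!}\le C\sigma .$$
Here we used $m^{2n-1}\le8^{2n-1}(2n-1)!\,e^{m/8}$.

If $m>\lambda$, then $m-n\ge\lambda/2$. The total number of types is at most $2^d\binom{d+\lfloor2\lambda/\sigma\rfloor}{d}\le(C/\sigma^2)^d$. These types contribute at most
$$(C/\sigma^2)^de^{-\lambda/8}\le\big(C\sigma^{-2}e^{-1/(8\sigma)}\big)^d\le C\sigma. \qquad∎$$

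Now choose a box $B\subseteq Q$, independently of $\eta$, with law proportional to $\rho(u)\,du\,da$. Let $\beta^*$ be the value of $\beta$ for $\eta^B$. By (4.2), $\mathbb E[Ng(\beta)]=\mathbb EN\cdot\mathbb Eg(\beta^*)$. Together with (4.4) this gives, uniformly over $|g|\le1$,
$$\mathbb E[\beta g(\beta)]=\Theta\,\mathbb Eg(\beta^*)+o(\Theta). \tag{4.5}$$

**Lemma 4.7.** *Under (1.1), $(\beta^*-\beta-1)/\Theta\to0$ in probability.*

*Proof.* Let $\mathcal G$ be the event that $B$ is simple in $\eta^B$ and that the conclusion of Lemma 4.6 holds. Lemmas 4.3 and 4.6 and (4.4) show that $\mathbb P(\mathcal G)\to1$.

Let $\Gamma\subset\Gamma'$ be the closed boxes concentric with $B$ with all sides equal to $\frac94$ and $\frac52$, respectively. The vacant sets $V$ of $\eta$ and $V^*$ of $\eta^B$ agree outside a compact subset of the interior of $\Gamma$. Hence they have the same components disjoint from $\Gamma$.

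Let $U$ be the union of the components of $V$ that meet $\Gamma$. Let $U^*$ be the union of the components of $V^*\setminus B$ that meet $\Gamma$. On $\mathcal G$, (2.2) and Lemma 3.3 give
$$|\beta^*-\beta-1|\le h(U\cap Q)+h(U^*\cap Q).$$
By Lemma 3.4 it suffices to count the corners in $\overline U$ and in $\overline{U^*}$.

A point of $U$ or $U^*$ outside $\Gamma'$ is loose for $\eta$. Indeed, a cage containing it would have closure disjoint from $\Gamma$, and would separate it from $\Gamma$ in both configurations. So the corners outside $\Gamma'$ contribute at most $2M$, which has mean $o(\Theta)$.

On $\mathcal G$, a corner $p\in\overline{U^*}\cap\Gamma'$ satisfies $r(p)\ge1/\sigma$ and is interior to no cube of $\eta\setminus A_B$. The centres $x$ for which $K_x$ contains $p$ and meets $B$ have volume at most $\prod_i(1-r_i(p))_+\le e^{-1/\sigma}$. Condition on $B$ and its walls. By Lemma 4.4 and (4.1), the mean number of such corners is at most
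$$\Big(\tfrac52(\lambda+d)+2d+1\Big)^d\exp\big(-\lambda+\lambda e^{-1/\sigma}\big)\le\Big(\frac{5/2+o(1)}{\ell}\Big)^d\Theta_0=o(\Theta).$$
Here we used $\lambda e^{-1/\sigma}=o(d)$ and $\ell\ge3$. The same bound holds for the corners in $\overline U\cap\Gamma'$, since a given point is interior to no cube of $\eta$ with probability $e^{-\lambda}$. Markov's inequality completes the proof. ∎

### 4.4 Proof of Theorems 1.3 and 1.4 and Corollary 1.5: Limit laws

*Proof of Theorem 1.3.* Let $\phi(y):=\min(y,2)-1$ for $y\ge0$. This function is bounded by one and Lipschitz. Since $\Theta\to\infty$, (4.5) and Lemma 4.7 give
$$\mathbb E\big[(\beta/\Theta)\,\phi(\beta/\Theta)\big]=\mathbb E\phi(\beta^*/\Theta)+o(1)=\mathbb E\phi(\beta/\Theta)+o(1).$$
The claim follows because $(y-1)\phi(y)\ge\min((y-1)^2,1)$. ∎

*Proof of Theorem 1.4.* As $\Theta$ is bounded and $\beta,\beta^*$ are integers, Lemma 4.7 yields $\mathbb P(\beta^*\ne\beta+1)\to0$. By (4.5),
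$$\mathbb E[\Theta g(\beta+1)-\beta g(\beta)]\to0$$
uniformly over $|g|\le1$. Now (2.1) gives the Poisson approximation.

By Lemmas 4.3 and 4.5, with probability tending to one there is no loose point in $Q$, and every cage meeting $Q$ is simple and contained in $Q$. By Lemma 3.3, the distinct components of $V\cap Q$ are then $V\cap B_1,\dots,V\cap B_n$ for some simple cages $B_j\subseteq Q$.

Put $X_j:=X\cup\overline B_1\cup\dots\cup\overline B_j$. Then $X_0=X$, $X_n=Q$ and
$$X_{j-1}\cap\overline B_j=\overline B_j\setminus V\simeq\mathbb S^{d-1}.$$
Descending from $X_n$, the Mayer–Vietoris sequence and van Kampen's theorem show that $X$ is connected and simply connected. By excision, each $H_*(X_j,X_{j-1};\mathbb Z)$ is $\mathbb Z$, concentrated in degree $d$. Thus $\widetilde H_*(X;\mathbb Z)$ is $\mathbb Z^n$, concentrated in degree $d-1$. By the theorems of Hurewicz and Whitehead, $X$ is homotopy equivalent to a wedge of $n$ spheres of dimension $d-1$. ∎

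*Proof of Corollary 1.5 and Remark 1.6.* If $Q$ is covered, then $\mathrm{VR}$ is contractible, and if $\mathrm{VR}$ is contractible, then $\beta=0$. Passing to subsequences, we may assume that $\Theta\to\infty$ or that $\Theta$ is bounded. In the first case $\mathbb P(\beta=0)\to0$ by Theorem 1.3. In the second, all three events have probability $e^{-\Theta}+o(1)$ by Theorem 1.4.

The number $c:=\mu^*/d>1$ solves $c=\log(\ell d)+\log c-1$. Hence
$$c=\log(\ell d)+\log\log(\ell d)-1+o(1),\qquad \lambda^*/d=ce^{1/c}=c+1+o(1).$$
In particular, (1.1) holds at $\lambda^*+x$. We have $\Theta_0=1$ at $\lambda^*$, and $\partial_\lambda\log\Theta_0=-e^{-\sigma}$. So $\Theta\to e^{-x}$ at $\lambda^*+x$, which gives the Gumbel law.

Finally, by (4.1), the logarithm of $(\ell\lambda)^de^{-\lambda}$ at $\lambda^*$ is asymptotic to $d\sigma/2=d/(2c)$. Its derivative is $-1+o(1)$ on $[\lambda^*,\infty)$. Therefore $\lambda_J-\lambda^*\sim d/(2c)\sim d/(2\log(d/\delta))$. ∎

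## References

[BGLPS25] B. Bukh, J. Gao, X. Liu, O. Pikhurko and S. Sun. Covering large-dimensional Euclidean spaces by random translates of a given convex body. arXiv:2510.25685.

[BHJ92] A. D. Barbour, L. Holst and S. Janson. *Poisson Approximation*. Oxford University Press, 1992.

[BHRW23] G. Bonnet, C. Hirsch, D. Rosen and D. Willhalm. Limit theory of sparse random geometric graphs in high dimensions. *Stochastic Process. Appl.* 163 (2023).

[Bjö95] A. Björner. Topological methods. In: *Handbook of Combinatorics*. Elsevier, 1995.

[BK18] O. Bobrowski and M. Kahle. Topology of random geometric complexes: a survey. *J. Appl. Comput. Topol.* 1 (2018).

[Bob22] O. Bobrowski. Homological connectivity in random Čech complexes. *Probab. Theory Related Fields* 183 (2022).

[BPS98] D. Bayer, I. Peeva and B. Sturmfels. Monomial resolutions. *Math. Res. Lett.* 5 (1998).

[BW17] O. Bobrowski and S. Weinberger. On the vanishing of homology in random Čech complexes. *Random Structures Algorithms* 51 (2017).

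[DFRV14] L. Decreusefond, E. Ferraz, H. Randriambololona and A. Vergne. Simplicial homology of random configurations. *Adv. in Appl. Probab.* 46 (2014).

[Elb01] C. Elbert. Strong asymptotics of the generating polynomials of the Stirling numbers of the second kind. *J. Approx. Theory* 109 (2001).

[Gry19] J. Grygierek. Poisson and Gaussian fluctuations for the $\mathbf f$-vector of high-dimensional random simplicial complexes. arXiv:1911.01301.

[Ive86] B. Iversen. *Cohomology of Sheaves*. Springer, 1986.

[Jan86] S. Janson. Random coverings in several dimensions. *Acta Math.* 156 (1986).

[Kah11] M. Kahle. Random geometric complexes. *Discrete Comput. Geom.* 45 (2011).

[Ken25] J. Kent-Dobias. On the topology of solutions to random continuous constraint satisfaction problems. *SciPost Phys.* 18 (2025), 158.

[KSS08] L. Kroc, A. Sabharwal and B. Selman. Counting solution clusters in graph coloring problems using belief propagation. *Advances in Neural Information Processing Systems* 21 (2008).

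[LP18] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2018.

[MMW07] E. Maneva, E. Mossel and M. J. Wainwright. A new look at survey propagation and its generalizations. *J. ACM* 54 (2007).
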